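# On the Role of Unreachable States in Offline Reinforcement Learning with Single-Policy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted offline reinforcement learning (RL) from $N$ independent transitions whose distribution is known and covers every policy. Finite classes contain $Q^\star$, an everywhere-optimal policy, and a model of that policy's state transitions. The attainable regret depends on whether this model is correct at states that no policy can reach.

If the model is only required to be correct at reachable states, the minimax regret over finite MDPs of unrestricted size has order
$$\frac{\exp\big(-\sqrt{\log(1/\gamma)\,\log N}\big)}{\sqrt{\log N}}$$
for fixed discount $\gamma$, coverage constant $C\ge64$ and class size $K\ge6$. If the model is also correct at the unreachable states in the data, regret $N^{-1/2}$ is attainable up to logarithmic factors.

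For $\gamma\ge1/2$, we determine the slow rate up to universal constants at every sample size. We also determine the rate when the modeled policy is only $\eta$-optimal from the initial distribution. In that case the rate stays slow even with an exact model and $\eta=0$.

## 1 Introduction

Guarantees in offline RL need assumptions on both the data and the function classes. A *realizability-type* assumption asks a class to contain one target. A *completeness-type* assumption asks it to contain a target for every member of another class. Value realizability alone does not suffice, even when the data cover all policies (Foster et al., 2022). Realizability of the whole transition model does suffice (Uehara & Sun, 2022), but it describes every policy at once.

Mao, Zhang, Wang & Li (2024) studied an assumption between these two. The learner can represent the state transitions of a single comparator policy, and the representation need only be correct at reachable states. They proved two lower bounds, each giving constant regret at every sample size:

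- Their Theorem 1 has strong coverage and an optimal comparator, but $Q^\star$ is not realizable.
- Their Theorem 2 has a realizable $Q^\star$, but coverage is partial and the comparator is suboptimal.

They name the suboptimal comparator as a limitation. They also name *over-coverage*, meaning that the data contain unreachable states.

We determine how far these lower bounds extend once $Q^\star$ is realizable.

1. (Section 4) With coverage of all policies and an everywhere-optimal comparator, the minimax regret tends to zero more slowly than every power of $N$. Theorems 1 and 2 give matching bounds in the sample size, discount, coverage constant and class size.

2. (Section 5) If this comparator's model is correct on the whole support of the data, the regret drops to $\widetilde O(N^{-1/2})$ (Theorem 3). Over-coverage therefore cannot be removed from the preceding lower bound.

3. (Sections 4 and 5) An exact model does not give the fast rate by itself.

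   (a) Informal version of Theorem 1(b): the slow rate returns if the comparator is optimal only from the initial distribution.

   (b) Informal version of Corollary 2: constant regret returns if the data cover only the comparator, even when it is optimal everywhere. This removes the suboptimality limitation of Mao et al.'s Theorem 2.

## 2 Preliminaries and Related Works

### 2.1 Markov decision processes

An MDP $(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ has finite state and action spaces and $\gamma\in(0,1)$. Rewards are deterministic and lie in $[0,1-\gamma]$, so values lie in $[0,1]$.

For a policy $\pi$, let $J(\pi)$ be its return from $\mu_0$ and $Q_\pi$ its action-value function. Its state transition kernel and occupancy are
$$P_\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a),\qquad d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).$$

The optimal quantities are $J^\star,V^\star,Q^\star$, and we put $A^\star(s,a)=V^\star(s)-Q^\star(s,a)$. A policy is *$\eta$-optimal* if $J^\star-J(\pi)\le\eta$. It is *optimal everywhere* if it is greedy for $Q^\star$ at every state. A state is *reachable* if some policy visits it with positive probability.

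### 2.2 Offline policy learning

The dataset consists of $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. The state marginal of $d^{\mathcal D}$ is $\mu^{\mathcal D}$.

The learner knows $\mathcal S,\mathcal A,R,\mu_0,\gamma,d^{\mathcal D}$ and its function classes. It may randomize, and it outputs any stationary policy $\widehat\pi$. Its regret is $J^\star-J(\widehat\pi)$.

**Assumption 1** (Exploratory coverage). Every possibly non-stationary policy $\pi$ satisfies $d_\pi\le C\,d^{\mathcal D}$.

### 2.3 Upper bounds under realizability

The closest guarantees for unregularized targets need conditions beyond Assumption 1.

- Xie & Jiang (2021) require the data to dominate every row of the transition kernel.
- Chen & Jiang (2022) and the realizability-only result of Ozdaglar et al. (2023) depend on an action gap.
- The unregularized result of Zhan et al. (2022) requires a positive lower bound on the optimal state density ratio. Their main result realizes regularized targets instead.
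- Uehara et al. (2023) and Mao (2023) require coverage of the optimal policy restarted from the data distribution or from a given covering distribution.

Theorems 2 and 3 need none of these conditions, though they do assume a single-policy model. Theorem 2 builds on the flow constraints used by Zhan et al. and Ozdaglar et al. Theorem 3 uses pairwise elimination, as Xie & Jiang do. It then makes a minimax decision over the survivors, in the spirit of Liu, Snyder & Wei (2026).

### 2.4 Lower bounds under realizability

Our construction takes hidden subsets and uncovered terminal states from Foster et al. (2022), and two symmetric branches from Mao et al. (2024). The use of many layers to separate true dynamics from aggregated dynamics appears in Foster et al. and in Jia et al. (2024).

Liu, Snyder & Wei (2026) prove hardness under $Q^\star$-realizability, Bellman completeness and coverage of an optimal policy. We borrow their device of hiding a large loss behind a small first-step reward difference. Their theorem provides neither exploratory coverage nor a model of the optimal policy. Ours does not provide completeness.

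## 3 On the Accuracy of Single-Policy Models

The learner has three classes, each of size at most $K$:

- a class $\mathcal Q$ of functions $\mathcal S\times\mathcal A\to[0,1]$;
- a class $\Pi$ of stationary policies;
- a class $\mathcal P_{\mathcal S}$ of Markov kernels on $\mathcal S$.

**Assumption 2** (Realizability). We have $Q^\star\in\mathcal Q$, and $\Pi$ contains an unknown comparator $\xi$.

**Definition 1.** Suppose some member of $\mathcal P_{\mathcal S}$ agrees with $P_\xi(\cdot|s)$ at every $s\in G$. The model is

- *behaviour-accurate* if $G$ contains all states visited by $\xi$;
- *exploratory-accurate* if $G$ contains all reachable states;
- *data-accurate* if $G$ contains the support of $\mu^{\mathcal D}$;
- *exact* if $G=\mathcal S$.

The first two notions are due to Mao et al. (2024). Under Assumption 1, each notion implies those above it. Exploratory accuracy and data accuracy differ only at states that affect no policy's return.

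**Question 1.** *Under Assumptions 1 and 2, what regret does each level of accuracy allow?*

To state the answer, define for $\delta>0$
$$B=\frac C{1-\gamma},\qquad \varphi_k(\delta)=\frac{\gamma^{(k-1)/2}\,\delta^{1/k}}{k},\qquad \Psi(\delta)=\max_{k\in\{1,2,\dots\}}\ \min\big\{\gamma^{k-1},\,B\varphi_k(\delta)\big\}.$$
We also write $\delta_N=\sqrt{(\log K)/N}$.

## 4 Tight Lower Bounds under $Q^\star$-Realizability

**Theorem 1.** *Let $\gamma\in(0,1)$, $C\ge64$, $K\ge6$, $N\ge1$ and $\eta\in[0,1]$. Consider either setting:*

*(a) $\xi$ is optimal everywhere, its model is exploratory-accurate, and $\delta=\delta_N$;*

*(b) $\xi$ is $\eta$-optimal, its model is exact, and $\delta=\eta+\delta_N$.*

*There is a family $\mathcal M$ of MDPs in that setting, with comparators $\xi(M)$, such that*

1. *all members share $\mathcal S,\mathcal A,R,\mu_0,d^{\mathcal D},\mathcal Q,\Pi,\mathcal P_{\mathcal S}$ and satisfy Assumptions 1 and 2;*
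2. *there are four actions, and the behaviour policy is uniform;*
3. *$Q_{M,\xi(M)}\in\mathcal Q$ for every $M$;*
4. *one kernel $\widetilde P$ agrees with $P_M$ on the support of $d_{\xi(M)}$ for every $M$.*

*Every learner, even one that knows $\mathcal M$, satisfies*
$$\max_{M\in\mathcal M}\Big(J_M(\xi(M))-\mathbb E\,J_M(\widehat\pi)\Big)\ge2^{-15}\gamma^5\,\Psi(\delta).$$

The weakest level of accuracy already gives a matching upper bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $K\ge6$, the comparator is $\eta$-optimal, and its model is behaviour-accurate. A learner that knows $C$ and $\eta$ achieves*
$$J^\star-\mathbb E\,J(\widehat\pi)\le\frac{25}{\gamma}\,\Psi(\eta+\delta_N).$$

The proofs are in Appendices B and C.

### 4.1 Interpretation of Theorems 1 and 2

**Corollary 1.** *Let $\gamma\ge1/2$, $C\ge64$ and $K\ge6$. Under Assumptions 1 and 2, each $\Psi$ entry of Table 1 is the minimax expected regret up to universal constants.*

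Table 1: Regret by comparator and model accuracy. The last entry is Theorem 3.

| Comparator | Behaviour-accurate | Exploratory-accurate | Data-accurate or exact |
|---|---|---|---|
| $\eta$-optimal, $\eta\ge0$ | $\Psi(\eta+\delta_N)$ | $\Psi(\eta+\delta_N)$ | $\Psi(\eta+\delta_N)$ |
| Optimal everywhere | $\Psi(\delta_N)$ | $\Psi(\delta_N)$ | $\widetilde O(N^{-1/2})$ |

Lemma 1 in Appendix A gives three consequences.

**Sample size.** For fixed $\gamma,C,K$, as $N\to\infty$,
$$\Psi(\delta_N)\sim\frac{C}{(1-\gamma)\sqrt\gamma}\sqrt{\frac{\log(1/\gamma)}{\log N}}\;\exp\Big(-\sqrt{\log(1/\gamma)\log N}\Big).$$

**Horizon.** For $\gamma\ge1/2$, the regret in the five slow entries is at least a universal constant whenever $N\le C^{2/(1-\gamma)}$.

**Comparator quality.** With an $\eta$-optimal comparator, the worst-case loss *relative to that comparator* is at least of order $\Psi(\eta)$ at every sample size. As $\eta\to0$, this exceeds every positive power of $\eta$. The bound thus interpolates between the constant loss in Mao et al.'s Theorem 2 and consistency at $\eta=0$.

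The shape of $\Psi$ comes from the following construction. Two branches look alike in the data. In the safe branch, a trajectory passes layer $t$ with probability $\rho_t$. In the trap, it stays inside hidden subsets of relative size $\rho_t$ and passes every layer. The safe branch is therefore only about $\prod_t\rho_t$ less valuable, and a first-step bonus of that size makes it optimal. Coverage lets $\rho_t$ decay like $\gamma^t$. After $k$ layers the bonus is roughly $\gamma^{k^2/2}$, while a wrong decision in the trap still costs roughly $\gamma^k$.

### 4.2 Limitations of the lower bound

The state space grows with $N$, and the data are independent transitions rather than trajectories. The row-wise coverage condition in Mao et al.'s Theorem 1 does not hold here. It cannot be added, because Xie & Jiang (2021) would then give a polynomial rate. The construction also uses over-coverage, which the next section shows to be necessary in setting (a).

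## 5 On Accuracy at Unreachable States

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the comparator is greedy for $Q^\star$ on the support of $\mu^{\mathcal D}$, and its model is data-accurate. Given $C$ and $\alpha\in(0,1)$, a learner achieves, with probability at least $1-\alpha$,*
$$J^\star-J(\widehat\pi)\le7C\,(2+\log N)\sqrt{\frac{\log(4K^6/\alpha)}{(1-\gamma)^5N}}.$$

If every state in the support of the data is reachable, exploratory accuracy is the same as data accuracy. Theorem 3 then rules out the slow rate of Theorem 1(a).

Theorem 3 itself allows over-coverage. In particular, the optimal policy may leave the support of the data when started at an unreachable state. The learner handles this by computing, for each candidate model, the starting measures from which that model stays covered. It compares two candidates only on measures that both accept, and then combines the survivors state by state. The proof is in Appendix D.

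Coverage of the comparator alone cannot replace Assumption 1.

**Corollary 2** (of the construction). *For every $N$ and $\gamma\in(0,1)$, there is a family of MDPs with common learner inputs satisfying Assumption 2 with $K=4$, such that $\xi$ is optimal everywhere, its model is exact, and $d_\xi\le64\,d^{\mathcal D}$. Every learner has expected regret at least $\gamma^5/128$ on some member.*

## 6 Conclusion

Under $Q^\star$-realizability and exploratory coverage, the single-policy lower bounds of Mao et al. extend to the rate $\Psi$ and no further. Among the six settings of Table 1, a polynomial rate is possible only when the comparator's optimality and its model's accuracy both extend to the unreachable states in the data.

Both upper bounds are statistical. They use the known data distribution and enumerate the classes. We do not claim that Theorem 3 has the best dependence on $C$ or on the horizon.

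## A Notations and Helper Lemmas

We write $\mathbb E_{\mathcal D}$ for expectation over one data tuple, and $\langle\nu,f\rangle$ for the sum of $f$ against a measure $\nu$. A function of states is also viewed as a function of state-action pairs.

We use the following standard facts.

- **Performance difference.** $J^\star-J(\pi)=\mathbb E_\pi\sum_t\gamma^tA^\star(s_t,a_t)$, and likewise from any starting state.
- **Hoeffding's maximal inequality.** Among $n_1$ empirical means of $N$ independent samples in $[-C,C]$, the expected largest absolute error is at most $C\sqrt{2\log(2n_1)/N}$.
- **Bernstein's inequality.** If $X\in[0,C]$ and $\mathbb EX^2\le v$, the empirical mean has error at most $\sqrt{2vL/N}+CL/N$ with probability at least $1-2e^{-L}$.
- **Divergences.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

Clearly $0<\Psi\le1$, the function $\Psi$ is nondecreasing, and $\Psi(\delta)=1$ for $\delta\ge1$.

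**Lemma 1.**

1. *If $\delta\le1$ and $k$ attains the maximum defining $\Psi(\delta)$, then $\delta^{1/k}\le\gamma^{(k-1)/2}$.*
2. *$\Psi\big(B\delta/\Psi(\delta)\big)\le4\Psi(\delta)/\gamma$.*
3. *Put $\lambda=\log(1/\gamma)$ and $k_*=\sqrt{2\log(1/\delta)/\lambda}$. For fixed $\gamma$ and $C$, as $\delta\to0$, we have $\Psi(\delta)\sim B\gamma^{-1/2}e^{-\lambda k_*}/k_*$.*
4. *If $\gamma\ge1/2$ and $\delta\ge C^{-1/(1-\gamma)}$, then $\Psi(\delta)\ge1/4$.*

*Proof.* (1) The case $k=1$ is immediate. If the claim fails for some $k\ge2$, then
$$\frac{\varphi_{k-1}(\delta)}{\varphi_k(\delta)}=\frac k{k-1}\,\gamma^{-1/2}\delta^{1/(k(k-1))}>1.$$
Since also $\gamma^{k-2}>\gamma^{k-1}$, the index $k-1$ gives a larger value, a contradiction.

(2) Put $\psi=\Psi(\delta)$ and fix $k$. At index $k+1$, either $\gamma^k\le\psi$ or $B\varphi_{k+1}(\delta)\le\psi$. In the first case, $\gamma^{k-1}\le\psi/\gamma$. In the second case,
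$$B\delta/\psi\le(k+1)^{k+1}(\psi/B)^k\gamma^{-k(k+1)/2}.$$
This gives $B\varphi_k(B\delta/\psi)\le\frac{(k+1)^{1+1/k}}k\cdot\frac\psi\gamma\le\frac{4\psi}\gamma$.

(3) We have
$$\varphi_k(\delta)=\gamma^{-1/2}e^{-\lambda k_*}\cdot\frac1k\exp\Big(-\frac{\lambda(k-k_*)^2}{2k}\Big).$$
For $k\ge k_*-k_*^{2/3}$, the factor after the dot is at most $(1+o(1))/k_*$. For smaller $k$, it is at most $e^{-\lambda k_*^{1/3}/2}=o(1/k_*)$. At $k=\lceil k_*\rceil$ it equals $(1+o(1))/k_*$. At that index, $\gamma^{k-1}\ge e^{-\lambda k_*}$ eventually exceeds $B\varphi_k(\delta)$.

(4) Take $k=\lceil1/(1-\gamma)\rceil$. Then $\gamma^{k-1}\ge1/4$, $B/k\ge C/2$ and $\delta^{1/k}\ge1/C$. ∎

## B Proofs of the Lower Bounds

### B.1 MDP structures

Fix an integer $T\ge2$, a number $p\in(0,1/2]$, and rationals $\rho_1,\dots,\rho_T\in(0,1/2]$. Put
$$\bar\rho=\prod_{t<T}\rho_t,\qquad y_t=\frac{\gamma^{T-t+2}}2,\qquad \Gamma=p\gamma^2y_1=\frac{p\gamma^{T+3}}2,\qquad h_*=\frac{\Gamma\bar\rho}{2\gamma}\le\frac{\bar\rho}8.$$
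Fix a bonus $h\in\{0,h_*\}$. The MDP is a disjoint union of $n$ components, and $\mu_0$ is uniform on their initial states. We describe one component.

**State space and action space.** The actions are $1,2,\mathsf{go},\mathsf{quit}$. There is an initial state $\mathfrak s$ and an absorbing state $Y$. Each branch $g\in\{1,2\}$ has

- layers $\mathcal I_{g,1},\dots,\mathcal I_{g,T}$;
- a rewarding state $X_g$;
- for each $e\in\{1,2\}$, a set $\mathcal U_{g,e}$ and a state $Z_{g,e}$.

The layers and the sets $\mathcal U_{g,e}$ are called *large blocks*. Each has $m$ states, where $m$ is even and every $\rho_tm$ is an integer. Every other state is its own block.

**Hidden parameters.** The component has a type $(i,b)\in\{1,2\}^2$. Branch $i$ is *safe*, and branch $j=3-i$ is the *trap*. The exit $(j,b)$ is *open*, and the other three exits $(g,e)$ are *closed*.

Each trap layer has a hidden subset $I_t\subset\mathcal I_{j,t}$ of size $\rho_tm$. Each closed exit has a hidden subset $U_{g,e}\subset\mathcal U_{g,e}$ of size $m/2$. The family $\mathcal M$ contains all choices of types and subsets in all components.

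**Transition kernel.** In Table 2, a state denotes its point mass. All unassigned probability goes to $Y$, including that of unlisted state-action pairs.

Table 2: Transitions in a component of type $(i,b)$.

| Row | State | Action | Next state |
|---|---|---|---|
| 1 | $\mathfrak s$ | $i$ | $p\,\mathrm{Unif}(\mathcal I_{i,1})+(\frac14+h)X_i$ |
| 2 | $\mathfrak s$ | $j$ | $p\,\mathrm{Unif}(I_1)+\frac14X_j$ |
| 3 | $\mathcal I_{i,t}$, $t<T$ | $\mathsf{go}$ | $\rho_t\mathrm{Unif}(\mathcal I_{i,t+1})+(1-\rho_t)y_tX_i$ |
| 4 | $I_t$, $t<T$ | $\mathsf{go}$ | $\mathrm{Unif}(I_{t+1})$ |
| 5 | $\mathcal I_{j,t}\setminus I_t$, $t<T$ | $\mathsf{go}$ | $y_tX_j$ |
| 6 | $\mathcal I_{g,T}$ | $\mathsf{go}$ | $\frac12y_TX_g$ |
| 7 | $I_t$ | $b$ | $y_tX_j$ |
| 8 | $\mathcal I_{j,t}\setminus I_t$ | $b$ | $\gamma^{T-t}\mathrm{Unif}(\mathcal U_{j,b})$ |
| 9 | $\mathcal I_{g,t}$, $(g,e)$ closed | $e$ | $\rho_ty_tX_g+(1-\rho_t)\gamma^{T-t}\mathrm{Unif}(U_{g,e})$ |
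| 10 | $\mathcal U_{j,b}$ | not $\mathsf{quit}$ | $\frac12Z_{j,b}$ |
| 11 | $\mathcal U_{g,e}\setminus U_{g,e}$, $(g,e)$ closed | not $\mathsf{quit}$ | $Z_{g,e}$ |
| 12 | $Z_{j,b}$ | not $\mathsf{quit}$ | $X_j$ |
| 13 | $X_g$ | not $\mathsf{quit}$ | $X_g$ |

**Reward.** The reward is $1-\gamma$ in row 13 and zero elsewhere.

### B.2 Function classes and data distribution

**Optimal values.** We have $V^\star(X_g)=1$, $V^\star(Z_{j,b})=\gamma$, and $V^\star=\gamma^2/2$ on $\mathcal U_{j,b}$. The value is zero at $Y$ and on $\mathcal U_{g,e}\cup\{Z_{g,e}\}$ for every closed exit.

Backward induction, using $y_t=\gamma y_{t+1}$, gives $Q^\star$ at *every* state of layer $t$:

| Action | $Q^\star$ |
|---|---|
| Open exit, or $\mathsf{go}$ in the trap with $t<T$ | $\gamma y_t$ |
| $\mathsf{go}$ in the trap with $t=T$ | $\gamma y_T/2$ |
| $\mathsf{go}$ in the safe branch | $\gamma y_t\big(1-\frac12\prod_{k=t}^{T-1}\rho_k\big)$ |
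| Closed exit | $\rho_t\gamma y_t$ |
| $\mathsf{quit}$ | $0$ |

Thus $b$ is optimal throughout the trap layers. Since $\rho_t\le1/2$, the action $\mathsf{go}$ is optimal throughout the safe layers. At the initial state,
$$Q^\star(\mathfrak s,j)=\frac\gamma4+\Gamma,\qquad Q^\star(\mathfrak s,i)=\frac\gamma4+\Gamma-\gamma(h_*-h).\tag{1}$$
In particular, $Q^\star$ depends on the type but not on the hidden subsets.

**Comparator for setting (a).** Take $h=h_*$. The comparator plays

- $i$ at $\mathfrak s$;
- $b$ on the trap layers;
- $\mathsf{go}$ on the safe layers and on $X_1,X_2,\mathcal U_{j,b},Z_{j,b}$;
- $\mathsf{quit}$ elsewhere.

It is optimal everywhere. Its model uses row 7 on the whole of each trap layer and the true transitions elsewhere. This model depends only on the type. It is wrong only on the sets $\mathcal I_{j,t}\setminus I_t$, which no transition enters. Hence it is exploratory-accurate.

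**Comparator for setting (b).** The comparator plays $i$ at $\mathfrak s$, plays $\mathsf{go}$ on the safe layers and at $X_i$, and quits elsewhere. Its exact state kernel depends only on $i$. So does its action-value function, which equals $R$ on the trap branch and $Q^\star$ on the safe branch. By (1), this comparator is optimal if $h=h_*$ and is $(\Gamma\bar\rho/2)$-optimal if $h=0$.

**Class sizes.** With $n$ components, there are at most $4^n$ comparators and $4^n$ models. The optimal and comparator value functions number at most $4^n+2^n\le6^n$.

Both comparators visit only $\mathfrak s$, the safe layers, $X_i$ and $Y$. We obtain a common $\widetilde P$ by using the safe transitions (rows 1, 3, 6 and 13) in both branches and sending everything else to $Y$.

**Data distribution.** Choose a component uniformly. Within it, give mass $1/(4T)$ to each of the $2T$ layers. Give mass $1/16$ to each of $\mathfrak s,Y,X_1,X_2$ and the four sets $\mathcal U_{g,e}$. States are uniform within blocks, and actions are uniform.

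**Lemma 2.** *Assumption 1 holds with constant*
$$\max\Big\{64,\ \max_t\frac{16T(1-\gamma)\gamma^tp}{\rho_t}\Big\}.$$

*Proof.* The factor $1/n$ cancels in every ratio, so consider one component.

No transition enters the source states of rows 8 and 11. Therefore $\mathcal U_{j,b}$ and all the states $Z_{g,e}$ are unreachable.

At each remaining singleton, every action has data mass $1/64$. A closed set $\mathcal U_{g,e}$ is visited at most once, with probability at most $p$, and uniformly on $U_{g,e}$. Each of its state-action pairs has occupancy at most $2p/m\le1/m$ and data mass $1/(64m)$.

Layer $t$ is visited only at time $t$, and each of its states has probability at most $p/(\rho_tm)$. Each of its state-action pairs has data mass $1/(16Tm)$. ∎

### B.3 A general bound

**Proposition 1.** *Let $\bar\rho\le1/8$. Suppose that either $h=0$, or $h=h_*$ and $\bar\rho\le\sqrt{n/N}$. For sufficiently large $m$, every learner satisfies*
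$$\max_{M\in\mathcal M}\Big(J_M(\xi(M))-\mathbb E\,J_M(\widehat\pi)\Big)\ge\frac{p\gamma^{T+3}}{64}.$$

*Proof.* Draw the types independently and uniformly. Given the types, draw the hidden subsets independently and uniformly.

**From learning to testing.** Given the MDP, draw a probe state $x_{g,t}$ in every layer of every component, independently of one another and of the data. The probe is uniform on $I_t$ in a trap layer and uniform on the whole layer otherwise.

For a policy $\pi$ and one component, define
$$q_{g,e}=\pi(g|\mathfrak s)\sum_{t=1}^T\pi(e|x_{g,t})\prod_{k<t}\pi(\mathsf{go}|x_{g,k}),\qquad \ell_{i,b}=1-\pi(i|\mathfrak s)-q_{3-i,b}.$$
Since $q_{g,1}+q_{g,2}\le\pi(g|\mathfrak s)$, every policy and every choice of probes satisfy
$$0\le\ell_{i,b}\le1,\qquad \frac14\sum_{i,b}\ell_{i,b}\ge1-\frac12-\frac14=\frac14.\tag{2}$$

A trajectory in the trap meets independent uniform elements of $I_1,I_2,\dots$ until it leaves the layers. Leaving at layer $t$ through action $b$ is worth at most $\gamma^{t-1}\cdot\gamma y_t=\gamma y_1$, measured from layer 1. Every other way of leaving is worth at most half of this. The actions $\mathsf{go}$ and $\mathsf{quit}$ at $\mathfrak s$ are worth zero. Hence, in a component of type $(i,b)$,
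$$V^\star(\mathfrak s)-V_\pi(\mathfrak s)\ge\frac\Gamma2\,\mathbb E_x\,\ell_{i,b}.\tag{3}$$

**Removing the state labels.** Fix all the types. Let $O$ consist of the data and the probes, so that it has $n_0=2N+2nT$ state coordinates. Let $\bar O$ be obtained by replacing each state with its block. Call $O$ *collision-free* if no state of a large block appears in two coordinates.

The two states of one tuple never belong to the same large block. Any other two coordinates are independent given the MDP. Each coordinate takes a given state of a large block with probability at most $1/(m\min_t\rho_t)$. The collision probability is therefore at most $n_0^2/(m\min_t\rho_t)$. Choose $m$ so that this is at most $1/32$.

After averaging over the hidden subsets, the law of $O$ is invariant under permutations within blocks. Conditional on $\bar O$ and on being collision-free, $O$ is thus uniform over the collision-free labelings of $\bar O$. It follows that the law of $O$ is within total variation $1/32$ of the law obtained by drawing $\bar O$ and then drawing such a labeling uniformly. This labeling rule does not depend on the types.

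**Bounding the total variation distance.** Consider the block of the next state, given the action and the block of the current state.

- Averaging rows 4 and 5 gives the same law as row 3.
- Averaging rows 7 and 8 gives the same law as row 9.
- Every $\mathcal U_{g,e}$ leads to $Z_{g,e}$ with probability $1/2$ under a non-quit action.
- Row 12 is never sampled.

So the types affect the law of $\bar O$ only through the bonus in row 1.

Fix one component and the types of all the others. As a reference law, use the law of $\bar O$ with the bonus removed in this component. The reference does not depend on this component's type.

The affected state-action pair has data mass $1/(64n)$. Its next-block law has $\chi^2$-divergence
$$\frac{h^2}{1/4}+\frac{h^2}{3/4-p}\le8h^2$$
from the reference. The total KL divergence is therefore at most $Nh^2/(8n)\le1/512$, and the total variation is at most $1/32$.

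Combining the two steps, the four laws of $O$ are each within $1/16$ of one common law.

**Conclusion.** The output $\widehat\pi$ depends only on the data and on independent randomness. By (2), the expected loss $\ell$ of the true type is at least $\frac14-\frac1{16}=\frac3{16}$ in each component.

Average (3) over the components and subtract $J^\star-J(\xi)\le\Gamma\bar\rho/2$. The average regret against $\xi$ is at least
$$\frac\Gamma2\Big(\frac3{16}-\frac18\Big)=\frac\Gamma{32}=\frac{p\gamma^{T+3}}{64}.\qquad∎$$

### B.4 Proof of Theorem 1

Take $n=\lfloor\log_6K\rfloor$. All classes then have size at most $K$. Also $n\ge(\log K)/4$, so $\sqrt{n/N}\ge\delta_N/2$.

Replace $\delta$ by $\min\{\delta,1\}$, which leaves $\Psi(\delta)$ unchanged. Let $k$ attain the maximum defining $\Psi(\delta)$, and put $u=\delta^{1/k}\gamma^{-(k-1)/2}$. By Lemma 1(1), $u\le1$. Choose
$$T=k+1,\qquad \rho_t\in\mathbb Q\cap\Big[\frac{u\gamma^{t-1}}{16},\frac{u\gamma^{t-1}}8\Big],\qquad p=\min\Big\{\frac12,\frac{Bu}{512k}\Big\}.$$
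Then $\bar\rho\le\delta/8$. Moreover,
$$\frac{16T(1-\gamma)\gamma^tp}{\rho_t}\le\frac{512k(1-\gamma)p}u\le C,$$
so Lemma 2 gives Assumption 1.

In setting (a), and in setting (b) with $\eta\le\delta_N$, take $h=h_*$. The comparator is optimal, and $\bar\rho\le\delta_N/4\le\sqrt{n/N}$.

In setting (b) with $\eta>\delta_N$, take $h=0$. The comparator's suboptimality is at most $\bar\rho\le\eta$.

Proposition 1 applies in each case. Since $u\gamma^{k-1}/k=\varphi_k(\delta)$, we have $p\gamma^{k-1}\ge\Psi(\delta)/512$. The regret is therefore at least
$$\frac{p\gamma^{k+4}}{64}\ge2^{-15}\gamma^5\Psi(\delta).\qquad∎$$

### B.5 Proof of the corollaries

Corollary 1 follows from Theorems 1 and 2 and the nesting of the accuracy levels.

For Corollary 2, take $n=1$, $T=2$, $p=\rho_2=1/2$, $\rho_1=1/(8N)$ and $h=h_*$. At every state of $\mathcal I_{j,t}$, replace rows 7 and 8 by their average,
$$\rho_ty_tX_j+(1-\rho_t)\gamma^{T-t}\mathrm{Unif}(\mathcal U_{j,b}).$$
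This preserves $Q^\star$, the block-level laws and the $\mathsf{go}$ transitions. The proof of Proposition 1 therefore applies unchanged and gives regret at least $\gamma^5/128$.

The true state kernel of the comparator for setting (a) now depends only on the type, so four exact models suffice. Its occupancy is unchanged, and its density ratio is at most $\max\{64,16Tp\}=64$. ∎

## C Proof of Theorem 2

Put $\delta=\eta+\delta_N$ and $\tau=CB\delta/\Psi(\delta)$.

**Candidate density ratios.** For each $(\pi,P')\in\Pi\times\mathcal P_{\mathcal S}$, form
$$d(s,a)=(1-\gamma)\sum_t\gamma^t\big(\mu_0(P')^t\big)(s)\,\pi(a|s).$$
Keep the pair if $d\le Cd^{\mathcal D}$. For a kept pair, define $w(s,a)=d(s,a)/d^{\mathcal D}(s,a)$ and $w(s)=\sum_ad(s,a)/\mu^{\mathcal D}(s)$, with $0/0=0$. Write $\pi_w=\pi$.

There are at most $K^2$ candidates. By behaviour accuracy, one of them is the true ratio $w_\xi=d_\xi/d^{\mathcal D}$.

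We have $d^{\mathcal D}(s,a)w(s,a)=\mu^{\mathcal D}(s)w(s)\pi_w(a|s)$. Assumption 1 therefore gives, for every $g\ge0$,
$$\mathbb E_{\pi_w}\sum_t\gamma^tw(s_t)\,g(s_t,a_t,s_{t+1})\le B\,\mathbb E_{\mathcal D}\big[w(s,a)\,g(s,a,s')\big].\tag{4}$$

**The learner.** Define
$$\mathcal L(w,v)=(1-\gamma)\langle\mu_0,v\rangle+\mathbb E_{\mathcal D}\big[w(s,a)(\gamma v(s')-v(s))\big],\qquad v_w(s)=\frac\tau{\max\{w(s),\tau\}}.$$
Let $G(w)$ be the maximum of $|\mathcal L(w,v)|$ over $v=v_w$ and $v=\max_af(\cdot,a)$ with $f\in\mathcal Q$. Put
$$F(w)=\mathbb E_{\mathcal D}[w(s,a)r]-2G(w).$$
The learner replaces each $\mathbb E_{\mathcal D}$ by an empirical mean, maximizes the resulting objective, and outputs the policy of a maximizer.

**Statistical error.** Let $\zeta$ be the largest error among these empirical means. There are at most $K^2(K+2)\le K^4/2$ of them, and all variables lie in $[-C,C]$. Hence $\mathbb E\zeta\le\sqrt8\,C\delta_N$.

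From now on, $w$ denotes the selected candidate. The flow equations give $G(w_\xi)=0$, and each objective is estimated to within $3\zeta$. So $F(w)\ge(1-\gamma)J(\xi)-6\zeta$.

The Bellman equation gives
$$\mathbb E_{\mathcal D}[w(s,a)A^\star(s,a)]=(1-\gamma)J^\star-\mathcal L(w,V^\star)-\mathbb E_{\mathcal D}[w(s,a)r].$$
Consequently,
$$\mathbb E_{\mathcal D}[w(s,a)A^\star(s,a)]+G(w)\le\kappa:=\eta+6\zeta,\qquad \mathbb E\kappa\le17C\delta.\tag{5}$$

**Stopping at a small density ratio.** Condition on the data and run $\pi_w$. Let $\sigma$ be the first time at which $w(s_\sigma)\le\tau$, with the convention $\gamma^\infty=0$. The loss from time $\sigma$ onward is at most $\mathbb E\gamma^\sigma$. By (4),
$$J^\star-J(\pi_w)\le\frac B\tau\,\mathbb E_{\mathcal D}[w(s,a)A^\star(s,a)]+\mathbb E\gamma^\sigma.\tag{6}$$

Put $u_{-1}=C$ and $u_t=\max\{w(s_t),\tau\}$ for $t\ge0$, and define
$$H=\sum_{t=0}^{\sigma}\gamma^t\,\frac{u_{t-1}}{u_t}.$$
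We have $1/u_t=v_w(s_t)/\tau$, and $u_{t-1}=w(s_{t-1})$ for $1\le t\le\sigma$. Applying (4) again gives
$$\begin{aligned}
\mathbb EH&\le\frac B\tau\Big((1-\gamma)\langle\mu_0,v_w\rangle+\gamma\,\mathbb E_{\mathcal D}[w(s,a)v_w(s')]\Big)\\
&=\frac B\tau\Big(\mathcal L(w,v_w)+\mathbb E_{\mathcal D}[w(s)v_w(s)]\Big)\le B\Big(\frac{G(w)}\tau+1\Big).
\end{aligned}\tag{7}$$

**A pathwise inequality.** On the event $\sigma=k-1$, the sum $H$ has $k$ terms. Their product telescopes to $\gamma^{k(k-1)/2}C/\tau$. The inequality of arithmetic and geometric means gives
$$H\ge k\gamma^{(k-1)/2}(C/\tau)^{1/k},\qquad\text{that is,}\qquad\gamma^{k-1}\le H\varphi_k(\tau/C).$$
On this event, therefore,
$$\gamma^\sigma=\min\{\gamma^{k-1},H\varphi_k(\tau/C)\}\le(1+H/B)\,\Psi(\tau/C).$$
Using (7) and $\Psi\le1\le B$, we obtain
$$\mathbb E\gamma^\sigma\le2\Psi(\tau/C)+\frac{B\,G(w)}\tau.$$

Together with (5) and (6), this bounds the regret by $B\kappa/\tau+2\Psi(\tau/C)$. Take expectations over the data and apply Lemma 1(2):
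$$J^\star-\mathbb E\,J(\widehat\pi)\le17\Psi(\delta)+\frac8\gamma\Psi(\delta)\le\frac{25}\gamma\Psi(\delta).\qquad∎$$

## D Proof of Theorem 3

### D.1 Candidates and accepted starting measures

A candidate is a triple $i=(\pi_i,P_i,f_i)\in\Pi\times\mathcal P_{\mathcal S}\times\mathcal Q$ such that $\pi_i$ is greedy for $f_i$ on the support of $\mu^{\mathcal D}$. There are at most $K^3$ candidates. Let $\star$ denote the candidate consisting of $\xi$, its data-accurate model, and $Q^\star$.

Write
$$V_i=\max_af_i(\cdot,a),\qquad A_i=V_i-f_i,\qquad A_i(s,\pi)=\sum_a\pi(a|s)A_i(s,a).$$
For a nonnegative measure $\nu$ on $\mathcal S$, define
$$d_{i,\nu}(s,a)=(1-\gamma)\sum_t\gamma^t(\nu P_i^t)(s)\,\pi_i(a|s),\qquad \mathcal N_i=\{\nu\ge0:\ d_{i,\nu}\le Cd^{\mathcal D}\}.$$

The map $\nu\mapsto d_{i,\nu}$ is linear, has nonnegative coefficients and preserves total mass. The set $\mathcal N_i$ is convex, compact and closed under decreasing $\nu$. The term $t=0$ shows that every $\nu\in\mathcal N_i$ satisfies $\nu\le B\mu^{\mathcal D}$.

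**Lemma 3.** *For every policy $\pi$ and time $t$, the measure $\nu_t=\gamma^t\,\mathbb P_\pi(s_t=\cdot)$ belongs to $\mathcal N_\star$.*

*Proof.* Follow $\pi$ for $t$ steps and $\xi$ thereafter. This policy visits only states in the support of $\mu^{\mathcal D}$, where $P_\star=P_\xi$. The part of its occupancy from time $t$ onward is exactly $d_{\star,\nu_t}$. Apply Assumption 1. ∎

### D.2 Pairwise tests

For each ordered pair $(i,j)$, put
$$a_{ij}(s)=A_j(s,\pi_i)\in[0,1],\qquad \Delta_{ij}=\max_{\nu\in\mathcal N_i\cap\mathcal N_j}\langle\nu,a_{ij}^2\rangle.$$
Fix a maximizer $\nu$, and let $\omega=a_{ij}\nu$ be the pointwise product. None of these objects depends on the data.

We run two tests for this pair, one for each $(k,l)\in\{(i,j),(j,i)\}$. With $d=d_{k,\omega}$, the test variable is
$$X=\frac{d(s,a)}{d^{\mathcal D}(s,a)}\big(r+\gamma V_l(s')\big)\in[0,C].$$
By Cauchy–Schwarz, at every state-action pair,
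$$d^2\le d_{k,\nu}\;d_{k,a_{ij}^2\nu}\le C\,d^{\mathcal D}\,d_{k,a_{ij}^2\nu}.$$
Hence $\mathbb E_{\mathcal D}X^2\le C\Delta_{ij}$.

Both candidates predict $\mathbb E_{\mathcal D}X$:

- candidate $l$ predicts $\langle d,f_l\rangle$;
- candidate $k$ predicts $\langle d,f_k\rangle+\gamma\langle d,P_k(V_l-V_k)\rangle$.

Every prediction of $\star$ is correct. When $l=\star$, this is the Bellman equation. When $k=\star$, it follows from the Bellman equation and data accuracy, because $d$ is supported on the data and draws actions from $\xi$. This is the only step that uses the model's accuracy at unreachable states.

Put $L=\log(4K^6/\alpha)$ and $x=CL/N$. Eliminate a candidate if, in some test of some pair $(i,j)$, its prediction differs from the empirical mean of $X$ by more than
$$\beta_{ij}=\sqrt{2x\Delta_{ij}}+x.$$
There are at most $2K^6$ tests. By Bernstein's inequality, $\star$ survives with probability at least $1-\alpha$. We work on this event. If no candidate survives, the learner outputs any policy.

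**Lemma 4.** *Any two survivors $i,j$ satisfy $\Delta_{ij}\le40x/(1-\gamma)^2$.*

*Proof.* Consider the test $(k,l)$. Greediness gives $\langle d,f_k\rangle=\langle d,V_k\rangle$. Also $\langle d,v-\gamma P_kv\rangle=(1-\gamma)\langle\omega,v\rangle$ for every $v$. So the prediction of $k$ minus the prediction of $l$ equals
$$\langle d_{k,\omega},A_l\rangle+(1-\gamma)\langle\omega,V_k-V_l\rangle.$$
This is at most $2\beta_{ij}$, since both candidates survive. Adding the two tests cancels the value terms and gives
$$4\beta_{ij}\ge\langle d_{i,\omega},A_j\rangle+\langle d_{j,\omega},A_i\rangle\ge(1-\gamma)\langle\omega,a_{ij}\rangle=(1-\gamma)\Delta_{ij}.$$
Finally,
$$4\sqrt{2x\Delta_{ij}}\le\frac{(1-\gamma)\Delta_{ij}}2+\frac{16x}{1-\gamma}.$$
Rearranging proves the claim. ∎

### D.3 Combining the survivors

The learner outputs a stationary policy $\widehat\pi$ that minimizes
$$\Lambda(\pi)=\max_{j\text{ survives}}\ \max_{\nu\in\mathcal N_j}\ \sum_s\nu(s)A_j(s,\pi).$$

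**Lemma 5.** *We have $\Lambda(\widehat\pi)\le\epsilon_0:=C\sqrt{40L/((1-\gamma)^3N)}$.*

*Proof.* The payoff is linear in $\pi$, and each $\mathcal N_j$ is compact and convex. By the minimax theorem, it suffices to find a good policy against each fixed mixture. Such a mixture consists of probabilities $p_j$ on the survivors and measures $\nu_j\in\mathcal N_j$.

Put $\bar\nu=\sum_ip_i\nu_i$. Where $\bar\nu(s)>0$, respond with
$$\pi(\cdot|s)=\sum_i\frac{p_i\nu_i(s)}{\bar\nu(s)}\,\pi_i(\cdot|s).$$
Other states contribute nothing. All sums over $s$ below are restricted to $\bar\nu(s)>0$, where also $\mu^{\mathcal D}(s)>0$.

Two applications of Cauchy–Schwarz bound the payoff:
$$\begin{aligned}
\sum_s\frac1{\bar\nu(s)}\sum_{i,j}p_ip_j\nu_i(s)\nu_j(s)a_{ij}(s)
&\le\sum_s\Big(\sum_{i,j}p_ip_j\nu_i(s)\nu_j(s)a_{ij}(s)^2\Big)^{1/2}\\
&\le\Big(\sum_{i,j}p_ip_j\sum_s\frac{\nu_i(s)\nu_j(s)}{\mu^{\mathcal D}(s)}a_{ij}(s)^2\Big)^{1/2}.
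\end{aligned}$$
Now $\nu_i\nu_j/\mu^{\mathcal D}\le B\min\{\nu_i,\nu_j\}$, and $\min\{\nu_i,\nu_j\}\in\mathcal N_i\cap\mathcal N_j$. The payoff is therefore at most $\sqrt{B\max_{i,j}\Delta_{ij}}$, with the maximum taken over survivors. By Lemma 4, this is at most $\epsilon_0$. ∎

Since $\star$ survives, Lemmas 3 and 5 and the performance difference identity give
$$J^\star-J(\widehat\pi)\le\sum_{t\ge0}\min\{\epsilon_0,\gamma^t\}.$$
Split the sum at $t_0=\lceil(\log N)/(1-\gamma)\rceil$. Then $\gamma^{t_0}\le1/N\le\epsilon_0$, so
$$J^\star-J(\widehat\pi)\le t_0\epsilon_0+\frac{\epsilon_0}{1-\gamma}\le\frac{(2+\log N)\,\epsilon_0}{1-\gamma}.$$
Since $\sqrt{40}\le7$, this proves Theorem 3. ∎
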